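# Knapsack with Penalized Fractional Values: Which Polynomial Shapes Admit Dynamic Programming by Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Fractional Knapsack Problem with Penalties (FKPP), an item may be packed in part, at a loss that depends on the packed fraction. If the net profits are convex, one split item suffices and dynamic programming by weights solves the problem. We ask for which other penalties such an algorithm exists, when the penalty of every item is its profit times one fixed polynomial $f$. The answer depends on whether $f$ has a *soft zero*, that is, a zero in the closure of the range where the net profit is positive and strictly concave. If there is no soft zero and the net profit has positive slope on this closed range, a constant number of split items suffices. The problem can then be solved within additive error $\varepsilon$ in time polynomial in the capacity, the input length and $\log(1/\varepsilon)$. Without the slope condition we obtain a quasi-polynomial bound. If there is a soft zero, the problem is NP-hard even with weights and capacity in unary, except for one family. For the net profits $1-(1-x/a)^d$, dynamic programming by weights still works, although almost all items may have to be split. Finally, every quadratic shape admits an exact algorithm that is polynomial when both weights and profits are in unary.

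**Keywords:** knapsack problem, penalty functions, dynamic programming, computational complexity.

## 1 Introduction

The 0-1 Knapsack Problem (KP) is NP-hard, but it is easy when the weights are small. Bellman's recursion [3] solves an instance with $n$ items and capacity $W$ in $O(nW)$ operations, however large the profits are.

Malaguti, Monaci, Paronuzzi and Pferschy [10] introduced the *Fractional Knapsack Problem with Penalties* (FKPP), in which items can be split at a cost. For convex net profits they proved that one split item is enough, and extended Bellman's recursion accordingly. They also constructed, for every $n$, a profit function under which all $n$ items are split. Their concave quadratic test instances were the hardest ones in their experiments, and no exact dynamic program was available for them.

The construction in [10] uses a profit function that changes with $n$. In each class of test instances, by contrast, all penalties are multiples of one fixed polynomial. This suggests two questions. For a fixed shape of the penalty, how many items may have to be split? And for which shapes do small weights still make the problem easy?

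Formally, we are given a set $N=\{1,\dots,n\}$ of items with positive integer weights $w_j\le W$ and positive rational profits $p_j$, where $W\ge2$ is an integer. The *efficiency* of item $j$ is $e_j=p_j/w_j$. A *shape* is a polynomial $f$ with rational coefficients that is nonnegative on $[0,1]$. Let $\varphi(x)=x-f(x)$ and

$$F(x)=\begin{cases}x&\text{if } x\in\{0,1\}\\ \varphi(x)&\text{if } 0<x<1.\end{cases}$$

For a fixed shape $f$, problem FKPP($f$) is

$$z^*=\max\Big\{\sum_{j\in N}p_jF(x_j):\ \sum_{j\in N}w_jx_j\le W,\quad 0\le x_j\le1\ \ (j\in N)\Big\}.$$

We call $x_j$ the *level* of item $j$, and the item is *split* if $0<x_j<1$. We have $\varphi(x)\le F(x)\le x$ on $[0,1]$, and the maximum exists because $F$ is upper semicontinuous.

Optimal levels may be irrational. We therefore say that FKPP($f$) is *solvable by weights* if a feasible solution of profit at least $z^*-\varepsilon$ can be computed in time polynomial in $W$, the input length and $\log(1/\varepsilon)$.

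**Literature review.** Besides the results above, [10] gives a Fully Polynomial Time Approximation Scheme (FPTAS), and approximability was revisited by Kovalev [9]. An FPTAS does not settle our question, as its running time is polynomial in the inverse error rather than in its logarithm. Restricting each item to an integer amount of capacity does not settle it either, since this can change the optimum [10]. Recent dynamic programs for related continuous knapsack problems, by Bai and Cardonha [2] and by Slavík and Švígler [12], again rely on having a single partially used item or segment.

If the objective is concave on the whole box, polynomial dependence on $\log(1/\varepsilon)$ is possible; see Hochbaum [8]. Our profit functions are not of this kind, because the penalty is waived at levels 0 and 1. Ağralı and Geunes [1] studied S-shaped returns, giving an approximation algorithm and an exact algorithm for identical return functions.

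On the negative side, Wojtczak [13] proved that knapsack problems with rational data are strongly NP-complete. Brand, Koutecký, Lassota and Ordyniak [4] showed that separable convex objectives can simulate fractional data in mixed-integer programs and thereby cause hardness. In both works the fractions are written in the input. In FKPP($f$) the weights are small integers and the shape is fixed, so the fractions have to arise from the optimality conditions. We borrow from [13] the use of prime denominators to encode many equations in one.

**Paper contribution.** We are not aware of an earlier classification of penalty shapes of this kind. Our results are as follows, with the terms defined in Section 2.

1. In Section 2 we show that a regular shape without a soft zero needs only a constant number of split items. The bound grows as $c^{-1/2}$ when the smallest relevant penalty $c$ tends to zero with the other parameters fixed, and this order is tight. Without regularity the bound is $O(\log W)$.
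2. Section 3 turns these bounds into dynamic programs. It also gives a different dynamic program for the *power shapes*, which do have a soft zero.
3. Section 4 contains the main result: every other shape with a soft zero makes the problem NP-hard with weights and capacity in unary. This completes the classification of regular shapes. For example, unless P = NP, the penalty $\kappa x^2$ with $\kappa>0$ is solvable by weights exactly when $\kappa=1/4$.
4. Section 5 treats quadratic shapes. The concave test shape of [10] is on the hard side, but becomes solvable by weights if any positive constant is added to it. We also give an exact algorithm for all quadratic shapes that is pseudopolynomial in weights and profits together.

## 2 Structural results

We write $w(S)=\sum_{j\in S}w_j$, and likewise for other item data. The *concave range* of a shape is

$$C=\text{closure of }\{x\in(0,1):\ \varphi(x)>0,\ \varphi''(x)<0\}.$$

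A *soft zero* is a point of $C$ at which $f$ vanishes. For $f\not\equiv0$, soft zeros are easy to recognize:

- every zero in $(0,1)$ is soft;
- a zero at 1 is soft if and only if $f''>0$ just to its left;
- a zero at 0 is soft if and only if $f''>0$ just to its right and $f'(0)<1$.

In each case $\varphi'$ is positive at the zero.

The shape is *regular* if $\varphi'>0$ on $C$. This holds, in particular, if $\varphi$ has positive slope at every point of $[0,1]$ where it is positive. Finally, $f$ is a *power shape* if

$$\varphi(x)=1-(1-x/a)^d\qquad\text{for an integer } d\ge2\text{ and a rational } a\ge d. \tag{1}$$

A power shape is regular, and 0 is its only soft zero.

The following theorem collects the results of Sections 2–4.

**Theorem 1** *Let $f$ be a fixed shape.*

*(a) If $f$ has no soft zero, every instance has an optimal solution with $O(\log W)$ split items. It can be solved within $\varepsilon$ in time $(nW)^{O(\log W)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. If $f$ is also regular, $O(1)$ split items suffice and FKPP($f$) is solvable by weights.*

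*(b) If $f$ has a soft zero, then for all large $n$ there are instances in which every optimal solution splits at least $n-1$ items.*

*(c) If $f$ is a power shape, FKPP($f$) is solvable by weights.*

*(d) If $f$ has a soft zero and is not a power shape, it is NP-hard to find a solution of profit at least $z^*-1$, even with weights and capacity in unary.*

We first locate the levels of the split items.

**Lemma 1** *There is an optimal solution in which all split items, except at most one, have their level in $C$. In every optimal solution, $e_j\varphi'(x_j)$ has the same nonnegative value for all split items.*

**Proof.** A small amount of weight can be moved in either direction between two split items, or removed from one of them. This gives the second claim.

If $\deg f\le1$, then $F$ is convex, so some optimal solution has at most one split item [10, Theorem 1]. Otherwise, take an optimal solution and remove every split item with $\varphi(x_j)\le0$. Around any remaining fractional level outside $C$, the function $\varphi$ is strictly convex. If two items had such levels, moving weight between them in one of the two directions would increase the profit. □

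In the rest of this section, $x$ is the solution given by Lemma 1 and $J$ is its set of split items with level in $C$. We assume that $f$ has no soft zero. We may also assume $C\ne\emptyset$, since otherwise $J$ is empty. Then $c=\min_C f$ is positive, and every $y\in C$ satisfies $y\ge c$ and $\varphi(y)\le1-c$.

**Proposition 1** *If $f$ has no soft zero, then $|J|=O(\log W)$.*

**Proof.** Let $r=\lceil2/c\rceil$. Suppose that $m>r$ items of $J$ have weights in a range $[w,2w)$, and number them so that $p_1\ge\dots\ge p_m$.

The last $r$ of them occupy at least $rcw\ge2w$ units of capacity. We could remove them and complete item 1, so optimality implies $cp_1\le rp_{m-r+1}$.

We could also repack the $m$ items greedily by efficiency into the capacity they now use, and discard the critical item. This yields a profit of at least $\sum_{j\le m}p_jx_j-p_1$. Hence $\sum_{j\le m}p_jf(x_j)\le p_1$, and so $c(m-r+1)p_{m-r+1}\le p_1$.

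The two inequalities give $m<r+r/c^2$. All weights are covered by $O(\log W)$ such ranges. □

For a regular shape, let $\kappa=\max_{[0,1]}f''$ and $\Lambda=\max_C\varphi'/\min_C\varphi'$. Let $\delta>0$ be such that every $y\in C$ satisfies $y\ge\delta$ and $\varphi(y)+\delta\varphi'(y)\le1$. One valid choice is $\delta=c/\max\{1,\max_C\varphi'\}$.

**Theorem 2** *If $f$ is regular and has no soft zero, there is an optimal solution with at most*

$$2+\max\Big\{\frac2\delta,\ \sqrt{\frac{\kappa\Lambda}{c}}\Big\}$$

*split items.*

**Proof.** For $y\in C$ and $|u|\le\delta$ we have

$$F(\min\{1,y+u\})\ge\varphi(y)+\varphi'(y)u-\kappa u^2/2. \tag{2}$$

This follows from Taylor's formula if $y+u\le1$, and from the choice of $\delta$ otherwise.

Let $h=\lfloor|J|/2\rfloor$, so that at most $2h+2$ items are split. We may assume $h\ge1/\delta$. Number the items of $J$ by nondecreasing weight, and let $s_i=w_1+\dots+w_i$. The items of $J$ after the $h$-th have total weight $H\ge hw_h$. By Lemma 1, all efficiencies in $J$ lie in an interval $[e,\Lambda e]$.

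Fix $i\le h$. The vector $(x_1,\dots,x_i)$ is a convex combination of vectors in $[0,1]^i$ with the same total weight and at most one fractional coordinate. Draw one of them according to this combination, and round its fractional coordinate randomly, preserving the mean. We obtain a binary vector with mean $(x_1,\dots,x_i)$. The expected profit of these items increases by $\sum_{j\le i}p_jf(x_j)\ge ces_i$.

Their total weight changes by an amount $Y$ with $\mathbb EY=0$, $|Y|\le w_i$ and $\mathbb EY^2\le w_i^2/4$. To restore feasibility, add $u=-Y/H$ to the level of every item of $J$ after the $h$-th, truncating at 1. Since $|u|\le1/h\le\delta$, inequality (2) bounds the expected loss by $\kappa\Lambda ew_i^2/(8H)$.

Let $K=\kappa\Lambda/(8c)$. Optimality of $x$ now implies

$$s_i\le\frac{Kw_i^2}{hw_h}\qquad(i=1,\dots,h). \tag{3}$$

Consequently,

$$\sqrt{s_i}-\sqrt{s_{i-1}}\ge\frac{w_i}{2\sqrt{s_i}}\ge\frac12\sqrt{\frac{hw_h}{K}}.$$

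Summing over $i$ gives $s_h\ge h^3w_h/(4K)$, whereas (3) gives $s_h\le Kw_h/h$. Thus $h^2\le2K$, that is, $2h\le\sqrt{\kappa\Lambda/c}$. □

**Proposition 2** *For $f(x)=c+0.4(x-1/2)^2$, the worst-case number of split items needed for optimality is $\Theta(c^{-1/2})$ as $c\to0^+$.*

**Proof.** Theorem 2 applies with $\kappa=0.8$, $\Lambda\le7/3$ and $\delta=0.07$.

For the lower bound, take $n=2\lceil c^{-1/2}\rceil$ items of unit weight and profit, and $W=n/2+1/4$. (Multiplying by 4 makes the data integral.) Packing all items at level $1/2+1/(4n)$ shows that $W-z^*\le nc+1/(40n)=O(\sqrt c)$.

Consider a solution with $m$ split items and unused capacity $\sigma$, and let $D$ be the sum of $x_j-1/2$ over the split items. Then $\sigma+D\equiv1/4\pmod{1/2}$, so $\sigma+|D|\ge1/4$. If $m=0$, the profit falls short of $W$ by at least $1/4$. If $m\ge1$, it falls short by at least $\sigma+0.4D^2/m\ge1/(160m)$. Optimality therefore requires $m=\Omega(c^{-1/2})$. □

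## 3 Dynamic Programming algorithms

### 3.1 Shapes without a soft zero

Suppose that $k\le n$ split items suffice. We extend the scheme described in [10, Sec. 4.2] by enumerating all sets $S$ of at most $k$ items. For each $S$, Bellman's recursion solves KP on $N\setminus S$ for all capacities. For $y=0,\dots,W$, we combine its solution for capacity $W-y$ with a solution of

$$\max\Big\{\sum_{j\in S}p_j\varphi(x_j):\ \sum_{j\in S}w_jx_j\le y,\ \ x\in[0,1]^S\Big\}. \tag{4}$$

Since $F\ge\varphi$, the best combination is optimal.

Feasibility of $s$ rational polynomial inequalities of degree at most $d$ in $k$ real variables can be decided in time $(sd)^{O(k)}$ times a polynomial in their encoding length [11]. We apply bisection, first to the objective value of (4) and then to the coordinates. This finds a small box containing a feasible point within $\varepsilon/2$ of the optimum. The lower corner of the box is feasible, and after polynomially many bisections it is within $\varepsilon$ of the optimum.

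The total time is $(2n)^{O(k)}W$ times a polynomial in the input length and $\log(1/\varepsilon)$. Together with Proposition 1 and Theorem 2, this proves Theorem 1(a).

### 3.2 Power shapes

For a power shape the split items cannot be enumerated. Instead, we use the fact that power functions aggregate, which is familiar from demand theory [7]: a set of split items can be summarized by its weight and one further additive quantity.

Let $\varphi$ be as in (1), and define

$$g_j=(w_j^d/p_j)^{1/(d-1)},\qquad x_j(\theta)=a(1-\theta g_j/w_j).$$

Then $e_j=(w_j/g_j)^{d-1}$, and substitution gives

$$w_jx_j(\theta)=a(w_j-\theta g_j),\qquad p_j\varphi(x_j(\theta))=p_j-\theta^dg_j,\qquad e_j\varphi'(x_j(\theta))=\tfrac da\theta^{d-1}. \tag{5}$$

**Algorithm 1**

1. Sort the items by nonincreasing efficiency.
2. For $1\le h\le n$ and $0\le v\le W$, compute a set $S(h,v)\subseteq\{1,\dots,h\}$ that maximizes $g(S)$ subject to $w(\{1,\dots,h\}\setminus S)=v$, if one exists.
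3. For $0\le h\le n$ and $0\le y\le W$, compute the optimal KP value $T(h,y)$ for items $h+1,\dots,n$ and capacity $y$.
4. For every $(h,v,y)$ with $v+y\le W$ and $S=S(h,v)$ nonempty, define $\theta$ by
$$a\,(w(S)-\theta g(S))=W-v-y.$$
If $0\le\theta\le w_h/g_h$, record a candidate of value $\sum_{j\le h}p_j-\theta^dg(S)+T(h,y)$.
5. Return the best candidate, or the KP solution of value $T(0,W)$ if it is better.

A candidate packs each $j\in S$ at level $\min\{1,x_j(\theta)\}$, packs the rest of $\{1,\dots,h\}$ completely, and uses the solution attaining $T(h,y)$ for the remaining items.

**Theorem 3** *For a power shape, FKPP($f$) is solvable by weights. If all $g_j$ are rational, in particular if $d=2$, Algorithm 1 finds an exact optimum with $O(n\log n+nW^2)$ arithmetic operations.*

**Proof.** Assume first that the $g_j$ are rational. Steps 2 and 3 are Bellman recursions, and Step 4 takes $O(nW^2)$ operations. All numbers have polynomial length. By (5), every candidate is feasible and earns at least its recorded value.

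Let $x^*$ be an optimal solution with a nonempty set $S^*$ of split items. It fills the knapsack, because $\varphi'>0$ on $[0,1]$. By Lemma 1 and (5), there is $\theta^*>0$ with $x_j^*=x_j(\theta^*)$ for all $j\in S^*$.

Let $h$ be the last index with $w_h/g_h>\theta^*$. Then $S^*\subseteq\{1,\dots,h\}$. No item $j\le h$ has level 0. Indeed, $F$ is continuous at 0 and $e_j\varphi'(0)>\frac da(\theta^*)^{d-1}$, so moving weight to $j$ from a split item would be an improvement.

Let $v$ and $y$ be the total weights of the completely packed items up to $h$ and after $h$, respectively. The set $S=S(h,v)$ satisfies $w(S)=w(S^*)$ and $g(S)\ge g(S^*)$. Step 4 gives $\theta g(S)=\theta^*g(S^*)$, so $0<\theta\le\theta^*$ and the candidate is recorded. Moreover, $\theta^dg(S)\le(\theta^*)^dg(S^*)$, so its value is at least $z^*$.

If some $g_j$ are irrational, replace them by rationals so close that each profit $w_j^d/g_j^{d-1}$ changes by at most $\varepsilon/(2n)$. The value of every solution changes by at most $\varepsilon/2$, and we solve the modified instance exactly. □

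## 4 Hardness for small weights

In this section $f$ has a soft zero, so its degree $d$ is at least 2. We construct instances in which each item chooses between an integer level and a fractional level close to a soft zero. The profits are tuned so that all admissible sets of split items are almost equally attractive. They differ in how well the preferred levels of their items fill the knapsack. To second order, the mismatch is a sum of fractions with denominators $w_j$, and such sums can encode a strongly NP-hard problem.

### 4.1 An auxiliary problem

**Lemma 2** *For every fixed integer $K\ge1$, the following problem is NP-hard. We are given integers $w_j\ge1$ and $t_j\ge0$ $(j\in N)$ and $V,U$, all in unary, and a rational $Q$ whose length is polynomial in $w(N)$. It is guaranteed that*

*(i) every $S\subseteq N$ with $w(S)=V$ has $t(S)=U$;*

*(ii) $V\ge K\max_jw_j$ and $w(N)-V\ge\max_jw_j$.*

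*The question is whether some $S$ satisfies $w(S)=V$ and $Q(S)=Q$, where $Q(S)=\sum_{j\in S}t_j^2/w_j$.*

**Proof.** We reduce from 3-Partition, which is strongly NP-complete [6]. Given integers $s_1,\dots,s_{3m}$ in $(B/4,B/2)$ with sum $mB$, it asks for an assignment to $m$ bins that gives every bin load $B$. We index the numbers by $i=1,\dots,3m$ and the bins by $b=3m+1,\dots,4m$.

By Chebyshev's estimate, $(P,2P]$ contains $\Omega(P/\log P)$ primes. Hence, for $P$ large compared with $m$, it contains primes $q_0<\dots<q_{4m}$ with $L=q_{4m}-q_0=O(m\log P)$. Choose $P$ polynomial in $mB$ and large enough that $P>12m^2BL^2$. Let $A=q_0^2$ and $t_0=4BL$. There are three kinds of items.

- For each pair $(i,b)$, an *assignment item* has $t_{ib}=s_i(q_b-q_i)$ and $w_{ib}=t_{ib}q_iq_b$. Thus
$$t_{ib}^2/w_{ib}=s_i/q_i-s_i/q_b.$$
- There are $K+1$ *large items*, with $t=t_0$ and $w=At_0$.
- There are $E=\sum_{i,b}(w_{ib}-At_{ib})$ *unit items*, with $t=0$ and $w=1$.

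Since $0\le q_iq_b-A\le4PL$, we have $E\le12m^2BL^2P<A$. Set

$$U=B\sum_bq_b-\sum_is_iq_i+Kt_0,\qquad V=AU+E,\qquad Q=\sum_i\frac{s_i}{q_i}-\sum_b\frac B{q_b}+\frac{Kt_0}{q_0^2}.$$

Every set satisfies $0\le w(S)-At(S)\le2E$. Thus $w(S)=V$ implies $A|t(S)-U|\le E<A$, which proves (i). The largest weight is $At_0$, and $U\ge Kt_0$. Also $w(N)=At(N)+2E$ and $t(N)=m(U-Kt_0)+(K+1)t_0\ge U+t_0$. This proves (ii).

Given a valid assignment, take its assignment items and $K$ large items. This set has $t(S)=U$ and $Q(S)=Q$. Its weight lies between $AU$ and $AU+E$, so unit items complete it to weight $V$.

Conversely, suppose $Q(S)=Q$. Let $n_i$ be the number of items $(i,b)$ in $S$, and let $\ell_b$ be the load that $S$ gives to bin $b$. Then

$$\sum_i\frac{s_i(n_i-1)}{q_i}+\sum_b\frac{B-\ell_b}{q_b}$$

is an integer multiple of $1/q_0^2$. Clearing denominators shows that each of $q_1,\dots,q_{4m}$ divides its own numerator. These numerators have absolute value at most $mB<P$, so they all vanish. Hence $S$ describes a valid assignment. □

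### 4.2 Choice of the two levels

Let $Z$ consist of 0, 1 and the zeros of $f$ in $[0,1]$. The penalty actually paid, $\bar f(x)=x-F(x)$, vanishes exactly on this finite set. We choose an integer level $\beta$ and a soft zero $\zeta\ne\beta$.

*Case 1: there is a soft zero in $(0,1]$.* Let $\beta=0$. For $y\in Z\setminus\{0\}$, define $G_y(v)=f(yv)/y$. These polynomials have distinct leading coefficients. Therefore one of them, $G_\zeta$, is smaller than all the others just to the left of 1. More precisely, for some constant $c_0>0$ and all $v<1$ close to 1,

$$G_y(v)\ge G_\zeta(v)+c_0(1-v)^d\qquad(y\in Z\setminus\{0,\zeta\}). \tag{6}$$

The point $\zeta$ is a soft zero. This is clear if $\zeta<1$, or if $f$ has no zero in $(0,1)$. If $\zeta=1$ and $y\in(0,1)$ is a zero, then $0\le f(v)\le G_y(v)=O((1-v)^2)$. Thus 1 is a multiple zero, and $f''>0$ just to its left.

*Case 2: the only soft zero is 0.* Then $Z=\{0,1\}$, and we let $\beta=1$ and $\zeta=0$.

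In both cases, define the rational function

$$R(x)=\frac{\varphi(x)-\beta}{\varphi'(x)}-(x-\beta).$$

To interpret it, let capacity have price 1. An item of efficiency $1/\varphi'(x)$ is then stationary at level $x$, and $R(x)$ is what it gains per unit of weight by using level $x$ instead of $\beta$. The next lemma is the only place where power shapes are excluded.

**Lemma 3** *Let $\xi$ lie strictly between $\beta$ and $\zeta$, sufficiently close to $\zeta$. Then $\varphi'(\xi)>0$, $\varphi''(\xi)<0$ and $R'(\xi)\ne0$. Moreover, $\varphi'(\xi)>1$ in Case 1 and $\varphi'(\xi)<1$ in Case 2. If $f$ is not a power shape, then $R''(\xi)\ne0$.*

**Proof.** Near $\zeta$ in $[0,1]$, the function $f$ is convex, and it is positive except at $\zeta$. Together with $\varphi'(\zeta)>0$, this gives the claims on $\varphi$, as well as $0<\varphi(\xi)<1$. Hence

$$R'=-\frac{(\varphi-\beta)\varphi''}{(\varphi')^2}$$

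does not vanish at $\xi$.

A nonzero rational function has finitely many zeros, so it remains to consider $R''\equiv0$. Letting $x\to\infty$ shows that in this case

$$\frac{(\varphi-\beta)\varphi''}{(\varphi')^2}\equiv\frac{d-1}d.$$

In Case 1 the left side is negative at $\xi$, a contradiction. In Case 2 the identity says that $(\varphi-1)/\varphi'$ has derivative $1/d$. Hence $\varphi-1$ is a multiple of $(x-a)^d$ for some $a$. Since $\varphi(0)=0$, we get $\varphi(x)=1-(1-x/a)^d$. Finally, $d/a=\varphi'(0)$ is a rational in $(0,1]$, so $f$ is a power shape. □

### 4.3 Forcing the two levels

Let positive integer weights with sum $M$ be given. Let $V\ge1$ be an integer such that $\mathcal S=\{S\subseteq N:w(S)=V\}$ is nonempty. For a sufficiently large integer $D$ depending only on $f$, choose a rational $\xi$ between $\beta$ and $\zeta$, with denominator $4(2M)^D$, such that $\delta=|\xi-\zeta|$ satisfies

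$$\tfrac12(2M)^{-D}\le\delta\le(2M)^{-D}.$$

We also use a much smaller parameter $\eta>0$. *In the rest of Section 4, $O(\cdot)$ and $\Omega(\cdot)$ hide positive factors that do not depend on $\eta$ and lie between $2^{-\mathrm{poly}(M)}$ and $2^{\mathrm{poly}(M)}$.* In particular, every fixed power of $\delta$ is $\Omega(1)$. All requirements that $\eta$ be small can be met with $\log(1/\eta)$ polynomial in $M$.

Given rational levels $\xi_j=\xi+O(\eta)$, define

$$p_j=\frac{w_j}{\varphi'(\xi_j)},\qquad W=\beta M+V(\xi-\beta). \tag{7}$$

Multiplying weights and capacity by $4(2M)^D$ makes them integers polynomial in $M$, and changes no solution. We analyze the instance before this scaling. For $S\in\mathcal S$, let

$$\Pi(S)=W+\beta\sum_{j\in N}(p_j-w_j)+\sum_{j\in S}w_jR(\xi_j),\qquad \Delta(S)=\sum_{j\in S}w_j(\xi_j-\xi).$$

**Lemma 4** *For sufficiently small $\eta$, instance (7) has the following properties.*

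*(i) Every $S\in\mathcal S$ satisfies $z^*\ge\Pi(S)-O(\Delta(S)^2)$.*

*(ii) For every optimal solution $x$ there is $S\in\mathcal S$ such that*

$$z^*\le\Pi(S)-\Omega\Big(\Delta(S)^2+\sum_{j\in S}(x_j-\xi_j)^2\Big).$$

**Proof.** For $x\in[0,1]$, let $\pi(x)$ be a nearest point of $Z$, and define

$$\chi(x)=\frac{\pi(x)-\beta}{\zeta-\beta},\qquad \Psi_j(x)=e_j(F(x)-\beta)-(x-\beta)-\chi(x)R(\xi_j).$$

A feasible solution with unused capacity $\sigma$ has profit

$$W-\sigma+\beta\sum_j(p_j-w_j)+\sum_jw_j\chi(x_j)R(\xi_j)+\sum_jw_j\Psi_j(x_j). \tag{8}$$

We have $\Psi_j(\beta)=0$. If $\pi(x)=\zeta$, then $F(x)=\varphi(x)$ and

$$\Psi_j(x)=e_j\big[\varphi(x)-\varphi(\xi_j)-\varphi'(\xi_j)(x-\xi_j)\big]. \tag{9}$$

For (i), set $x_j=\xi_j-\Delta(S)/V$ on $S$ and $x_j=\beta$ elsewhere. This solution fills the knapsack exactly, and (8) and (9) give the bound.

For (ii), let $x$ be optimal. We proceed in three steps.

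*Step 1: all levels are close to $Z$, and $\sum_jw_j\chi(x_j)=V$.* Let $e=1/\varphi'(\xi)$, so that $e_j=e+O(\eta)$. Substitution gives

$$\Pi(S)=e\,(W-Vf(\xi))+O(\eta),\qquad z^*=e\Big(W-\sigma-\sum_jw_j\bar f(x_j)\Big)+O(\eta).$$

Comparing them through (i), we obtain

$$\sigma+\sum_jw_j\bar f(x_j)\le Vf(\xi)+O(\eta)\le c_1M\delta.$$

Since $f$ is a nonzero polynomial of degree $d$, we also have $\bar f(y)\ge c_2|y-\pi(y)|^d$ on $[0,1]$. Here $c_1,c_2>0$ depend only on $f$. Thus each $x_j$ is within $\rho=(c_1M\delta/c_2)^{1/d}$ of $Z$. By taking $D$ large, we make $\rho$ smaller than any prescribed constant.

Now consider

$$\Gamma=\sum_jw_j\pi(x_j)-\beta M-V(\zeta-\beta)=\sum_jw_j(\pi(x_j)-x_j)-\sigma+V(\xi-\zeta).$$

The second expression gives $|\Gamma|\le M\rho+(c_1+1)M\delta$. The first is an integer combination of the fixed algebraic numbers in $Z$, with coefficients of total absolute value at most $4M$.

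Hence a fixed integer multiple of $\Gamma$ is an algebraic integer in a fixed number field, and its conjugates are bounded by a constant times $M$. If $\Gamma\ne0$, the norm of this multiple is a nonzero integer. This gives Liouville's bound $|\Gamma|\ge(2M)^{-D_0}$, with $D_0$ depending only on $f$. For large $D$ the two bounds are incompatible. Therefore $\Gamma=0$, which is the claimed equation.

*Step 2: bounds on $\Psi_j(x_j)$.* There are three possibilities.

(A) $\pi(x_j)=\zeta$. The function $\varphi$ is concave near $\zeta$ in $[0,1]$, and $\varphi''\le-\Omega(1)$ within distance $\delta/4$ of $\xi_j$. By (9),

$$\Psi_j(x_j)\le-\Omega((x_j-\xi_j)^2).$$

(B) $\pi(x_j)=\beta$. By Lemma 3, $e_j<1$ if $\beta=0$ and $e_j>1$ if $\beta=1$. In both cases $|e_j-1|=\Omega(1)$. Since $F(x_j)\le x_j$,

$$\Psi_j(x_j)\le(e_j-1)(x_j-\beta)\le-\Omega(|x_j-\beta|).$$

(C) $\pi(x_j)=y\notin\{\beta,\zeta\}$. This can occur only in Case 1. Put

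$$\mu=\varphi'(\xi)-1>0,\qquad v=x_j/y,\qquad v_0=\xi/\zeta<1,\qquad \ell(u)=G_\zeta(u)+\mu u.$$

Then

$$\Psi_j(x_j)=ey\big[\ell(v_0)-\mu v-\bar f(x_j)/y\big]+O(\eta).$$

The function $\ell$ is convex just to the left of 1, and $\ell'(v_0)=0$. As in (A), it follows that $\ell(u)\ge\ell(v_0)+\Omega((u-v_0)^2)$ for $u\le1$ close to 1. If $v<1$, inequality (6) yields

$$\mu v+\bar f(x_j)/y\ge\ell(v_0)+\Omega\big((v-v_0)^2+(1-v)^d\big)\ge\ell(v_0)+\Omega(1),$$

because $1-v_0\ge\delta$. If $v\ge1$, the left side is at least $\mu=\ell(1)\ge\ell(v_0)+\Omega(1)$. In either case $\Psi_j(x_j)\le-\Omega(1)$.

*Step 3: conclusion.* By Step 1, $\sum_jw_j\chi(x_j)R(\xi_j)=VR(\xi)+O(\eta)$. By Step 2, every $\Psi_j(x_j)$ is nonpositive. If (C) occurred, (8) would give $z^*\le e(W-Vf(\xi))-\Omega(1)$, contradicting (i).

Hence the values $\chi(x_j)$ form the indicator vector of a set $S\in\mathcal S$. As $\sigma\le M$ and all levels lie in $[0,1]$, formula (8) together with (A) and (B) gives

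$$z^*\le\Pi(S)-\Omega\Big(\sigma^2+\sum_{j\in S}(x_j-\xi_j)^2+\sum_{j\notin S}(x_j-\beta)^2\Big).$$

The capacity equation reads

$$\sigma+\sum_{j\in S}w_j(x_j-\xi_j)+\sum_{j\notin S}w_j(x_j-\beta)=-\Delta(S).$$

Claim (ii) follows by the Cauchy–Schwarz inequality. □

**Corollary 1** *If $f$ has a soft zero, then for all large $n$ there is an instance in which every optimal solution splits at least $n-1$ items.*

**Proof.** Take unit weights, $V=n-1$ and $\xi_j=\xi$ for all $j$. For large $n$ we have $W\ge1$. Here $\Delta(S)=0$, and $\Pi(S)$ does not depend on $S$. By Lemma 4, every optimal solution has $n-1$ items at level $\xi$. □

### 4.4 The reduction

**Theorem 4** *Let $f$ have a soft zero and not be a power shape. Finding a solution of FKPP($f$) with profit at least $z^*-1$ is NP-hard, even with integer profits and with weights and capacity in unary.*

**Proof.** Take an instance from Lemma 2, with $K=\lceil2/\zeta\rceil$ in Case 1 and $K=1$ in Case 2. We can test in polynomial time whether $\mathcal S$ is empty, so assume it is not. Condition (ii) of Lemma 2 ensures that $W\ge\max_jw_j$ in (7).

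Let $a_j=t_j/w_j-U/V$. By condition (i) of Lemma 2, every $S\in\mathcal S$ satisfies

$$\sum_{j\in S}w_ja_j=0,\qquad\sum_{j\in S}w_ja_j^2=Q(S)-U^2/V. \tag{10}$$

By Lemma 3, $R_1=R'(\xi)$ and $R_2=R''(\xi)/2$ are nonzero. They are rationals of polynomial length, so their absolute values are $\Omega(1)$. Set

$$b=\frac{R_2\,(Q-U^2/V)}{R_1^2\,V}.$$

The function $R$ is smooth in a fixed neighborhood of $\zeta$, and strictly monotone within distance $\Omega(1)$ of $\xi$. By bisection, we find in polynomial time rationals $\xi_j=\xi+O(\eta)$ such that

$$R(\xi_j)=R(\xi)+\eta a_j+\eta^2b+O(\eta^5). \tag{11}$$

We use these levels in (7). By (10) and (11), every $S\in\mathcal S$ has $\Pi(S)=\Pi_0+O(\eta^5)$, where

$$\Pi_0=W+\beta\sum_j(p_j-w_j)+V\,(R(\xi)+\eta^2b)$$

is a rational computable in polynomial time.

Inverting the Taylor expansion of $R$ in (11) gives

$$\xi_j-\xi=\frac{\eta a_j+\eta^2b}{R_1}-\frac{R_2}{R_1^3}\,\eta^2a_j^2+O(\eta^3).$$

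We multiply by $w_j$ and sum over $S$. By (10) and the choice of $b$,

$$\Delta(S)=\frac{R_2}{R_1^3}\,\eta^2\,(Q-Q(S))+O(\eta^3).$$

If some $S\in\mathcal S$ has $Q(S)=Q$, Lemma 4(i) gives $z^*\ge\Pi_0-O(\eta^5)$. Otherwise, each $Q-Q(S)$ is a nonzero rational with denominator at most $2^{\mathrm{poly}(M)}$. Then $|\Delta(S)|=\Omega(\eta^2)$ for all $S\in\mathcal S$, and Lemma 4(ii) gives $z^*\le\Pi_0-\Omega(\eta^4)$.

Take $\eta=4^{-r}$, with $r$ a sufficiently large polynomial in $M$. Yes-instances then have $z^*\ge\Pi_0-\eta^{9/2}$, and no-instances have $z^*<\Pi_0-2\eta^{9/2}$.

Finally, multiply the profits by a common multiple of their denominators that is at least $\eta^{-9/2}$, and scale the weights as described after (7). The profits have polynomial length, and the weights and capacity are polynomial in $M$. A solution within 1 of the optimum distinguishes the two cases. □

This completes the proof of Theorem 1. There is no conflict with the FPTAS of [10], since the relative gap in the reduction is exponentially small.

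## 5 The quadratic case

Shapes of degree at most 2 with convex net profit are covered by [10]. For concave net profits with positive slope, Theorem 1 takes the following form.

**Corollary 2** *Let $f(x)=\kappa x^2+sx+t$ be a shape with $\kappa>0$ and $2\kappa+s<1$. Unless P = NP, FKPP($f$) is solvable by weights if and only if*

$$\min_{[0,1]}f>0\qquad\text{or}\qquad t=0\ \text{ and }\ (1-s)^2=4\kappa.$$

**Proof.** Here $\varphi'>0$ and $\varphi''<0$ on $[0,1]$. So $f$ is regular, and each of its zeros in $[0,1]$ is soft. The second alternative is (1) with $d=2$. □

The concave test instances of [10, Sec. 6.2.2] use $f(x)=0.4(x-1/2)^2$, whose profit curve touches the diagonal at $1/2$. This shape is therefore NP-hard for unary weights. For every fixed rational $c>0$, the shape $f+c$ is solvable by weights.

Our reduction uses large profits. For quadratic shapes this cannot be avoided unless P = NP.

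**Theorem 5** *For a fixed quadratic shape and integer profits, FKPP($f$) can be solved exactly in time polynomial in $n$, $W$ and $p_{\max}=\max_jp_j$.*

**Proof.** The convex case is in [10], so let $\varphi(x)=\hat\varphi-\kappa(a-x)^2$ with $\kappa>0$. Put $g_j=w_j^2/p_j$. At level $a-\theta/e_j\in(0,1)$, item $j$ has

$$\text{weight }\ aw_j-\theta g_j\qquad\text{and profit }\ \hat\varphi p_j-\kappa\theta^2g_j. \tag{12}$$

Let $\gamma=1/(p_{\max}W)$. Distinct efficiencies differ by a factor of at least $1+\gamma$. The integers $\hat g_j=\lfloor p_{\max}g_j/\gamma\rfloor$ are at least $1/\gamma$. Hence two sets with the same value of $\hat g$ have values of $g$ within a factor $1+\gamma$ of each other.

Enumerate the smallest and largest efficiencies $e^-\le e^+$ of the split items. Consider triples of disjoint sets $(S_0,S_1,S_2)$ in which the items of $S_1$ have efficiency $e^+$ and those of $S_2$ have efficiency in $[e^-,e^+)$. The *signature* of a triple is

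$$\big(w(S_0),\ p(S_0),\ w(S_1),\ w(S_2),\ p(S_2),\ \hat g(S_2)\big).$$

There are polynomially many signatures. A dynamic program over the items finds, for each of them, a triple maximizing $g(S_2)$.

For every stored triple with $w(S_0)\le W$, pack $S_0$ completely and solve (4) for $S_1\cup S_2$ and the residual capacity. This is a continuous concave quadratic knapsack problem, which is solvable exactly in polynomial time [5]. Return the best of these solutions and the KP optimum.

To prove correctness, take an optimal solution that splits some item, and let $(S_0^*,S_1^*,S_2^*)$ be its triple. By Lemma 1, its split items have levels $a-\theta^*/e_j$ for some $\theta^*\ge0$. Let $(S_0,S_1,S_2)$ be the stored triple with the same signature. Pack $S_0$ completely and $S_1$ at level $a-\theta^*/e^+$. These two sets contribute the same weight and profit as $S_0^*$ and $S_1^*$.

If $S_2^*$ is empty, we are done. Otherwise, let $\theta=\theta^*g(S_2^*)/g(S_2)$, so that $\theta^*/(1+\gamma)\le\theta\le\theta^*$. Every $j\in S_2$ then satisfies

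$$0<a-\theta^*/e^-\le a-\theta/e_j\le a-\theta^*/e^+<1.$$

Pack it at level $a-\theta/e_j$. By (12), $S_2$ uses the same capacity as $S_2^*$ and earns at least as much. □

## 6 Conclusions

We classified the regular polynomial shapes for which small weights make FKPP tractable. Unless P = NP, they are the shapes without a soft zero and the power shapes. The two classes are tractable for different reasons. In the first, only a constant number of items need to be split. In the second, any number of split items can be aggregated.

The hardness theorem does not require regularity, so only one class of polynomial shapes is left undecided. These are the shapes with no soft zero whose net profit has zero or negative slope somewhere in the concave range. For them we proved a bound quasi-polynomial in $n$ and $W$, and we do not know whether they are solvable by weights. It also remains open whether Theorem 5 extends to shapes of higher degree.
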